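# When Feedback Comes Too Late: The Critical Mask Period of Dynamic Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic pruning with feedback (DPF) updates dense weights with gradients taken at a magnitude-pruned copy, and refreshes the mask every $P$ steps. We ask how large $P$ may be. For least squares with Gaussian gradient noise and a vanishing learning rate, the law of the mask depends on $P$ and the batch size $B$ only through $PB$. When $PB$ is small relative to the noise, this law approaches Sampford's sampling design. For targets with random signs, we find an explicit critical value of $PB$ that does not involve the learning rate. Below it we bound the loss for every Hessian. For factor-model Hessians the critical value is exact: below it we determine the limiting law of the loss, and above it the loss is larger by a factor nearly linear in the number of oscillating weights.

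## 1 Introduction

Pruning reduces the memory and inference cost of large models. Dynamic methods choose the sparsity mask during training, so that an early mistake can be undone. In DPF (Lin et al., 2020), pruned weights keep receiving gradients and return to the model when they become large enough.

DPF has one parameter of its own, the *reparameterization period* $P$ between mask updates. Lin et al. set $P=16$ by experiment. They also observe that some mask entries keep oscillating until training ends. Their convergence bounds describe neither the period nor the oscillation.

A stale mask is a delay in a feedback loop, which suggests a question: **how long can the mask be held before the feedback becomes unstable?** One might expect any fixed period to be harmless at a small enough learning rate, since the weights barely move between updates. We show that this is false, and we locate the point where stability is lost.

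**Contributions.**

- We identify the small-learning-rate limit of the mask process and connect it to Sampford sampling. (Theorem 4.1)
- We bound the loss below an explicit critical period, for every Hessian. (Theorem 4.2)
- We prove that this period is the exact threshold for factor models, at any constant pruning ratio, and compute the loss below it. (Theorem 4.3)

## 2 Related work

**Pruning during training.** Lin et al. (2020) prove convergence to a neighborhood whose size depends on the distance between the dense and pruned weights. Analyses of other schemes with periodic mask updates have error terms of the same kind (Ma et al., 2021; Huang et al., 2022). In our setting this distance has the same limit on both sides of the threshold, so such terms cannot detect the transition. Tai et al. (2022) describe the update as dual averaging, and Mohamed et al. (2024) study a related method for sparse recovery. Nowak et al. (2023) suggest measuring the period by the number of samples seen between updates. Theorem 4.1 justifies this for DPF.

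**Oscillating weights.** For quantization, Nagel et al. (2022) relate the oscillation of a single weight to stochastic rounding. Xu et al. (2026) study residence times at neighboring levels, and Yang and Aamodt (2026) give a two-weight example of interacting oscillations. Our question concerns the joint behavior of many weights competing for a fixed budget.

**Sampling and Langevin dynamics.** The inclusion probabilities below are those of minimum-variance unbiased sparsification (Wangni et al., 2018). Without noise, our limiting chain is a form of herding (Welling, 2009). Its continuous-time version with identity Hessian is a hybrid Atlas model, whose invariant density is known (Ichiba et al., 2011). Our main inequality follows the argument of Durmus et al. (2019), keeping a convexity gap that they discard. This gap is what gives the sharp constant. We also use the Gaussian change of measure familiar from PAC-Bayes bounds (Catoni, 2007).

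## 3 Method

We consider the excess loss $f(w)=\frac12(w-w^\star)^\top A(w-w^\star)$ on $\mathbb R^d$, with $A\succ0$. Fix $1\le k<d$. DPF iterates

$$
w_{t+1}=w_t-\gamma\big(\nabla f(m_t\odot w_t)+\xi_t\big).\tag{DPF}
$$

When $P$ divides $t$, the mask $m_t\in\{0,1\}^d$ selects the $k$ largest magnitudes of $w_t$. Otherwise $m_t=m_{t-1}$. The noises $\xi_t\sim\mathcal N(0,\sigma^2A/B)$ are independent, with $\sigma>0$. This is the covariance of a mini-batch gradient at $w^\star$ in linear regression with label variance $\sigma^2$.

**Oscillating weights.** Assume that $w^\star$ has no zero entry, and define $\tau>0$ by

$$
p_i=\min\{1,|w_i^\star|/\tau\},\qquad \sum_i p_i=k.
$$

Assume also that $|w_i^\star|\ne\tau$ for all $i$. Let $F=\{i:p_i<1\}$, $n=|F|$ and $k'=\sum_{i\in F}p_i$, which is an integer. For $i\in F$ put $c_i=p_i(1-p_i)$, and let $D=\operatorname{diag}(c_i)$. Write $A_F$ for the principal submatrix on $F$, and $\tilde A=SA_FS$, where $S$ is the diagonal matrix of signs of $w_F^\star$.

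**The mask chain.** For $z\in\mathbb R^F$, let $m(z)$ select its $k'$ largest entries, and put $g(z)=m(z)-p_F$. Identifying vectors that differ by a multiple of $\mathbf 1$, define

$$
z'=z-\eta\tilde A g(z)+\sqrt{2\eta}\,\tilde A^{1/2}\xi,\qquad \eta=\frac{2PB\tau^2}{\sigma^2},\quad \xi\sim\mathcal N(0,I).\tag{1}
$$

For the stationary chain, define the loss and the number of flips per update by

$$
\mathcal L=\frac{\tau^2}{2}\,g(z)^\top\tilde A g(z),\qquad \Delta=\|m(z')-m(z)\|_1.
$$

**The critical period.** Let

$$
\Lambda=\lambda_{\max}(D^{1/2}A_FD^{1/2}),\qquad P_c=\frac{\sigma^2}{B\tau^2\Lambda},\qquad \alpha=\frac{P}{P_c}=\frac{\eta\Lambda}{2}.
$$

## 4 Stability Analysis

All proofs are in Appendix A.

**The law of the mask.** Sampford's (1967) design is the following law on masks with $k'$ ones:

$$
\operatorname{Samp}(m)\ \propto\ \Big(\sum_{i\in F}m_i(1-p_i)\Big)\prod_{i\in F}p_i^{m_i}(1-p_i)^{1-m_i}.
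$$

**Theorem 4.1.** *The chain (1) has a unique stationary law. For small $\gamma$, the dense weights of DPF at update times also converge in law, from any initialization, to a unique stationary law.*

*In stationarity, as $\gamma\to0$, the weights outside $F$ are kept with probability tending to one. Two consecutive masks on $F$ converge in law to $(m(z),m(z'))$. The loss of the pruned model, at any step of the period, converges in law to $\mathcal L$, and its expectation converges to $\mathbb E\mathcal L$.*

*The law $\nu$ of $m(z)$ has marginals $p_i$ and satisfies*

$$
\operatorname{KL}(\nu\,\|\operatorname{Samp})\le\frac{2PB}{\sigma^2}\,\mathbb E\mathcal L.
$$

Since $\mathcal L\le\tau^2n\|A_F\|/2$, the mask law tends to Sampford's as $PB/\sigma^2\to0$. That law depends only on the magnitudes of $w^\star$, and not on the Hessian. The marginals do not depend on $P$ at all. The period acts only on the dependence between mask entries.

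**Below the critical period.** From now on, the signs of $w^\star$ are independent and uniform, while $A$ and the magnitudes are fixed. Probabilities and expectations include the signs.

**Theorem 4.2.** *If $\sum_i c_i\ge1$ and $\alpha<1$, then for an absolute constant $C$,*

$$
\mathbb E\mathcal L\le\frac{C\tau^2\|A_F\|}{(1-\alpha)^3}\left(\frac{\operatorname{tr}A_F}{\Lambda}+\log n\right).
$$

When the $c_i$ are bounded below and $\alpha$ is fixed, this is $O(\tau^2(\operatorname{tr}A_F+\|A_F\|\log n))$. Independent random masking has loss of order $\tau^2\operatorname{tr}A_F$, whereas the worst mask can have loss of order $\tau^2n\|A_F\|$.

**The exact transition.** Consider a sequence of problems with $n\to\infty$ and

$$
A_F=\operatorname{diag}(a_i)+UU^\top,
$$

where $U$ has rows $u_i\in\mathbb R^r$. Assume $1/K\le a_i\le K$ and $|u_i|\le K$ for fixed $r$ and $K$, and

$$
\frac1n\sum_i c_ia_i\to\lambda_0,\qquad \frac1n\sum_i c_iu_iu_i^\top\to\Gamma\succ0,\qquad \alpha\to\bar\alpha\in(0,\infty).
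$$

Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $\Gamma$. Then $\Lambda/n\to\lambda_1$.

**Theorem 4.3.**

*(a) If $\bar\alpha<1$, then $\Delta/\sqrt n$ is bounded in probability and*

$$
\frac{2\mathcal L}{n\tau^2}\ \Longrightarrow\ \lambda_0+\sum_{j=1}^r\frac{\lambda_j}{1-\bar\alpha\lambda_j/\lambda_1}\,G_j^2,
$$

*where the $G_j$ are independent standard normals.*

*(b) If $\bar\alpha>1$ and $\bar\alpha\lambda_j\ne\lambda_1$ for all $j$, then there is a constant $C$ such that, for large $n$,*

$$
\mathbb E\,\frac{2\mathcal L}{n\tau^2}\ge\frac{n}{C\log n},\qquad \mathbb E\Delta\ge\frac{n}{C\log n}.
$$

Both quantities in (b) are $O(n)$ for every choice of masks. Just above $P_c$, DPF is therefore within a logarithm of the worst possible masks.

Informally, the learning rate cancels for the following reason. The oscillating weights occupy a layer around the pruning threshold whose width is proportional to $\gamma\sigma^2/B$. One period moves them by an amount proportional to $\gamma P$. The fraction that crosses the threshold depends on the ratio of the two. An error in the leading direction is multiplied by about $1-2\alpha$ at each update, so it grows when $\alpha>1$.

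## 5 Example

Let $A=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0<\rho<1$, and let $w_i^\star=\pm d^{-1/2}$ with random signs. Keep a fixed fraction $q=k/d$. Then $n=d$, $p_i=q$, and

$$
P_c\to\frac{\sigma^2q}{B\rho(1-q)}.
$$

Below this value,

$$
\mathcal L\ \Longrightarrow\ \frac{1-q}{2q}\Big(1-\rho+\frac{\rho\,G^2}{1-\bar\alpha}\Big).
$$

Above it, $\mathbb E\mathcal L\ge d/(C\log d)$. For instance, take $\sigma=1$, $\rho=0.01$, $q=1/2$ and $B=8$. The loss is bounded in probability as $d\to\infty$ for $P\le12$. For $P\ge13$, its expectation grows almost linearly in $d$.

For every $P$, the error term $\|A\|\,\mathbb E|w-m\odot w|^2$ in the bound of Lin et al. tends to $\|A\|\tau^2(d-k)=\Theta(d)$. It is nearly attained above the threshold, and is too large by almost a factor $d$ below it.

## 6 Discussion

**Gradient noise stabilizes the mask.** Noise spreads out the weights near the threshold and so limits how many can cross together. Increasing the batch size at a fixed period can therefore destabilize DPF. Lowering the learning rate does not repair this, while shortening the period does.

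**The instability needs correlated features.** If $A$ is diagonal, the marginals in Theorem 4.1 give $\mathbb E\mathcal L=\frac{\tau^2}{2}\sum_{i\in F}c_iA_{ii}$ for every $P$. Some structural assumption in Theorem 4.3(b) is thus necessary.

**Scope.** The limits are taken in the order $t\to\infty$, $\gamma\to0$, $n\to\infty$. We do not treat momentum, weight decay, or the part of mini-batch noise that grows with the loss. The results give an upper limit on the period. They do not explain why Lin et al. found $P=16$ better than smaller periods, across batch sizes, for deep networks at finite learning rates. We report no experiments.

## A Missing Proofs

Write $|x|_M^2=x^\top Mx$, and define

$$
V(z)=g(z)^\top z=\max_m\,(m-p_F)^\top z,\qquad V_i(x)=x_+-p_ix,
$$

where the maximum is over masks with $k'$ ones. Then $V(z)\le\sum_iV_i(z_i)$, with equality when the $k'$-th largest entry of $z$ is zero. In particular, $V$ is bounded below by a norm on $\mathbb R^F/\mathbb R\mathbf 1$. Let $\pi\propto e^{-V}$ on this quotient.

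Let $\pi_0$ be the product of the densities $c_ie^{-V_i}$ on $\mathbb R^F$. Under $\pi_0$, entry $i$ is positive with probability $p_i$. Let $\operatorname{Ber}$ be the product Bernoulli law with these means.

### A.1 Proof of Theorem 4.1

**The limit $\gamma\to0$.** Constants in this step may depend on everything except $\gamma$. Flip coordinate signs so that $w^\star>0$, which replaces $A_F$ by $\tilde A$. Put $\bar w_i=\max(w_i^\star,\tau)$, so that $p\odot\bar w=w^\star$. The convex function

$$
\Phi(w)=\max_{\|m\|_1=k}\tfrac12\sum_i m_iw_i^2-\langle w^\star,w\rangle
$$

has subgradient $m\odot w-w^\star$, where $m$ is the mask of $w$. If $\vartheta$ is the $k$-th largest value of $w_i^2$, then

$$
\begin{aligned}
2(\Phi(w)-\Phi(\bar w))&=\sum_ip_i(w_i-\bar w_i)^2+\sum_i(m_i-p_i)(w_i^2-\vartheta)\\
&\ge\sum_ip_i(w_i-\bar w_i)^2+\sum_{i\in F}c_i|w_i^2-\vartheta|.
\end{aligned}\tag{2}
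$$

One period maps $w$ to

$$
w'=w-\gamma PA(m\odot w-w^\star)-\gamma\sum_{j<P}\xi_j+\gamma^2R,\qquad |R|\le C\Big(1+|w|+\sum_{j<P}|\xi_j|\Big).\tag{3}
$$

By the subgradient inequality and (2), for small $\gamma$,

$$
\mathbb E\big[|w'-\bar w|_{A^{-1}}^2\mid w\big]\le|w-\bar w|_{A^{-1}}^2-\gamma P(\Phi(w)-\Phi(\bar w))+C\gamma^2.
$$

The transition density is bounded below on compact sets. The drift criterion (Meyn and Tweedie, 2009, Theorems 15.0.1 and 14.3.7) gives convergence to a unique stationary law, under which $\mathbb E[\Phi(w)-\Phi(\bar w)]=O(\gamma)$.

By (2), $w\to\bar w$ in $L^2$, and $z=2B\tau w_F/(\gamma\sigma^2)$ is tight modulo $\mathbf 1$. Hence the weights outside $F$ are kept with probability tending to one, and $m\odot w-w^\star-\tau(m-p)\to0$ in $L^2$. This also holds at intermediate steps of the period.

By (3), every joint limit of two consecutive states and masks satisfies (1) with $z'\overset d=z$, and each mask selects $k'$ largest entries. The Gaussian term gives $z'$, and therefore $z$, a density, so there are no ties. Thus (1) has a stationary law $\mu$. It is unique because the transition density is positive. This proves the convergence claims.

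The claims about $\nu$ follow from the next two lemmas and the data-processing inequality.

**Lemma A.1.** *If $Z\sim\pi$, then $m(Z)\sim\operatorname{Samp}$. Lift $Z$ to $\mathbb R^F$ by making its $k'$-th largest entry an independent uniform variable on $[0,1/n]$. If $\sum_ic_i\ge1$, then the lifted law is at most $22n^2\pi_0$, and $\operatorname{Samp}\le22n^2\operatorname{Ber}$.*

*Proof.* Fix the selected set $T$ and set its smallest entry $z_j$ to zero. Integrating $e^{-V}$ and summing over $j$ gives

$$
\sum_{j\in T}\ \prod_{i\in T\setminus\{j\}}\frac1{1-p_i}\prod_{i\notin T}\frac1{p_i}.
$$

Multiplying by $\prod_ic_i$ gives Sampford's formula.

Since $\sum_{T}(1-p_i)=\sum_{T^c}p_i$, this common value is at least $\frac12\sum_ic_i\ge\frac12$, and it is at most $n$. An integer mean of a sum of independent Bernoulli variables is a mode (Darroch, 1964). So $\operatorname{Ber}(\|m\|_1=k')\ge1/(n+1)$, and $\operatorname{Samp}\le2n(n+1)\operatorname{Ber}$.

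Let $E$ be the event that the $k'$-th largest entry lies in $[0,1/n]$. Under $\pi_0$, given that the positive entries form a set $T$ of size $k'$, their minimum is exponential with rate at least $1/2$. Hence $\pi_0(E)\ge1/(4n(n+1))$. The lifted density is proportional to $e^{-V}\mathbf 1_E$, and on $E$,

$$
\sum_iV_i(Z_i)-1\le V(Z)\le\sum_iV_i(Z_i).\tag{4}
$$

Its density relative to $\pi_0$ is therefore at most $e/\pi_0(E)\le22n^2$. ∎

**Lemma A.2.** *Let $z\sim\mu$ and $g=g(z)$. Then $\mathbb Eg=0$, and there is a coupling with $Z\sim\pi$ such that*

$$
\operatorname{KL}(\mu\|\pi)+\mathbb E\big[V(Z)-g^\top Z\big]\le\frac\eta2\,\mathbb E|g|_{\tilde A}^2.\tag{5}
$$

*Both terms on the left are nonnegative.*

*Proof.* Give the quotient the Euclidean norm $\|z\|=\min_t|z-t\mathbf 1|_{\tilde A^{-1}}$. In this norm $\tilde A^{1/2}\xi$ is standard Gaussian. As $g\perp\mathbf 1$, the inner product of $\tilde Ag$ with any $x$ is $g^\top x$, and $\|\tilde Ag\|=|g|_{\tilde A}$.

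Expanding (1) gives $\mathbb E[\|z'\|^4\mid z]\le\|z\|^4-4\eta\|z\|^2V(z)+C(1+\|z\|^2)$. Thus $\mu$ has a finite third moment. Being a Gaussian convolution, it also has finite differential entropy $h(\mu)$. Taking expectations in (1) gives $\|\tilde A\,\mathbb Eg\|=0$, so $\mathbb Eg=0$.

Lemma 5 of Durmus et al. (2019) states the following. If $\mu_1$ and $\pi$ have finite second moments, $h(\pi)$ is finite, and $\mu_2=\mu_1*\mathcal N(0,2\eta I)$, then

$$
W_2^2(\mu_2,\pi)\le W_2^2(\mu_1,\pi)+2\eta\big(h(\mu_2)-h(\pi)\big).
$$

Take $\mu_1$ to be the law of $z-\eta\tilde Ag$, so that $\mu_2=\mu$. Let $(z,Z)$ be a $W_2$-optimal coupling. Bounding $W_2^2(\mu_1,\pi)$ by $\mathbb E\|z-\eta\tilde Ag-Z\|^2$ gives

$$
\mathbb E\,g^\top(z-Z)-h(\mu)+h(\pi)\le\tfrac\eta2\mathbb E|g|_{\tilde A}^2.
$$

This is (5), because $g^\top z=V(z)$ and $\operatorname{KL}(\mu\|\pi)=\mathbb EV(z)-\mathbb EV(Z)-h(\mu)+h(\pi)$. ∎

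### A.2 Proof of Theorem 4.2

We bound both terms on the left of (5) from below. For $p\in(0,1)$, let $c=p(1-p)$ and $v(x)=x_+-px$, and let $\mathsf Z$ have density $ce^{-v}$. Define

$$
R_p(s)=\mathbb E[v(\mathsf Z+s)-v(\mathsf Z)],\qquad \psi_p(\theta)=\log(1-p+pe^\theta)-p\theta,
$$

$$
\Psi_p(y)=\min_{s+\theta=y}\{R_p(s)+\psi_p(\theta)\}.
$$

**Lemma A.3.** *The minimizer satisfies $|s|\le|y|$. Moreover, $0\le\Psi_p(y)\le|y|$ and*

$$
\Psi_p(y)+\Psi_p(-y)\le cy^2/2.
$$

*Proof.* Since $\Psi_p(-y)=\Psi_{1-p}(y)$, take $y\ge0$. For $s\ge0$ we have $R_p'(s)=(1-p)(1-e^{-ps})$. Solving $R_p'(s)=\psi_p'(\theta)$ gives, for a parameter $x\ge0$,

$$
\theta=\log(1+x),\qquad s=\frac{\log(1+px)}p,\qquad \Psi_p'(y)=\frac{cx}{1+px}\in[0,1].
$$

As $\Psi_p(0)=0$, the first two claims follow. Differentiating again gives $\Psi_p''(y)=c\,b_p(x)$, where

$$
b_p(x)=\frac{1+x}{2+(1+3p)x+p(1+p)x^2}.
$$

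Comparing denominators,

$$
b_p(x)\le\frac{1+x}{2+x}\ \text{ always},\qquad b_p(x)\le\frac12\ \text{ if }p\ge\tfrac13,\qquad b_p(x)\le\frac1{2+x}\ \text{ if }p\ge\tfrac23.
$$

Let $x'$ be the parameter for $1-p$ and the same $y$. It suffices to show $b_p(x)+b_{1-p}(x')\le1$ and integrate twice. For $p\in[1/3,2/3]$, use the middle bound. Otherwise assume $p<1/3$, by symmetry. Since $\log(1+px)/p$ decreases in $p$, we have $x'\ge x$. The first and third bounds then sum to at most one. ∎

**Change of measure.** Given the signs, take the coupling of Lemma A.2 and lift $Z$ as in Lemma A.1. Put

$$
\beta=2/\Lambda,\qquad \mathcal E=\beta\,\mathbb E|g|_{\tilde A}^2,\qquad \ell=\log(22n^2).
$$

Averaged over the signs, the right side of (5) is $\alpha\mathcal E/2$.

Fix $t>0$ and $0<\varepsilon\le1$. Given all other variables, draw $y\sim\mathcal N(\beta\tilde Ag,t\beta\tilde A)$. The expected divergence of this law from $\mathcal N(0,t\beta\tilde A)$ is $I=\mathcal E/(2t)$. Split $y_i=s_i+\theta_i$ as in the definition of $\Psi_{p_i}$.

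We apply the Donsker–Varadhan inequality $\mathbb E_Q\Xi\le\operatorname{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^\Xi$ three times. Under each reference law $Q_0$, the signs are uniform and $y\sim\mathcal N(0,t\beta\tilde A)$ given the signs. The chain rule and convexity of KL give

$$
\mathbb E\sum_i\big[\theta_ig_i-\psi_{p_i}(\theta_i)\big]\le\mathbb E\operatorname{KL}(\mu\|\pi)+\ell+I,\tag{6}
$$

$$
\mathbb E\sum_i\big[V_i(Z_i+s_i)-V_i(Z_i)-R_{p_i}(s_i)\big]\le\frac\varepsilon2\mathbb E|y|^2+\frac{\ell+I}{\varepsilon},\tag{7}
$$

$$
\mathbb E\sum_i\frac{\Psi_{p_i}(y_i)-\Psi_{p_i}(-y_i)}2\le\frac\varepsilon2\mathbb E|y|^2+\frac I\varepsilon.\tag{8}
$$

For (6), the reference mask is an independent sample from $\operatorname{Ber}$, and the exponential moment equals one. For (7), the reference $Z$ is an independent sample from $\pi_0$. For (8), the signs of the $y_i$ under $Q_0$ are independent and uniform given their magnitudes. In the last two cases, $\Xi$ is $\varepsilon$ times the displayed sum minus $\varepsilon^2|y|^2/2$, and Hoeffding's lemma bounds its exponential moment by one. Lemma A.1 supplies the terms $\ell$.

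**Conclusion.** From $V(Z+s)\ge g^\top(Z+s)$ and (4),

$$
V(Z)-g^\top Z\ge s^\top g-\sum_i\big[V_i(Z_i+s_i)-V_i(Z_i)\big]-1.
$$

Combine this with (5)–(8) and Lemma A.3:

$$
\frac\alpha2\mathcal E\ge\mathbb E\,y^\top g-\frac14\mathbb E\,y^\top Dy-\varepsilon\mathbb E|y|^2-\frac{3(\ell+I)}\varepsilon.
$$

With $\kappa=\beta\|A_F\|\ge8$, we have

$$
\mathbb E\,y^\top g=\mathcal E,\qquad \mathbb E\,y^\top Dy\le2\mathcal E+t\beta\operatorname{tr}A_F,\qquad \mathbb E|y|^2\le\kappa\mathcal E+t\beta\operatorname{tr}A_F.
$$

Choose $\varepsilon=(1-\alpha)/(8\kappa)$ and $t=96\kappa/(1-\alpha)^2$. Then

$$
\frac{1-\alpha}4\,\mathcal E\le2t\beta\operatorname{tr}A_F+\frac{3\ell}\varepsilon.
$$

Since $\mathbb E\mathcal L=\tau^2\mathcal E/(2\beta)$, the theorem follows. ∎

### A.3 Proof of Theorem 4.3

Absorb the signs into the $u_i$. Run the stationary chain over $j\in\mathbb Z$, representing each state with its $k'$-th largest entry equal to zero. With independent standard Gaussians $\xi_j\in\mathbb R^n$ and $\zeta_j\in\mathbb R^r$, the chain is

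$$
z_{j+1,i}=z_{j,i}-\eta a_ig_{j,i}+\sqrt{2\eta a_i}\,\xi_{j,i}+\sqrt\eta\,\langle u_i,Y_j\rangle+\theta_j,\tag{9}
$$

where $\theta_j$ recenters the state and

$$
X_j=\sqrt\eta\,U^\top g_j,\qquad Y_j=\sqrt2\,\zeta_j-X_j.
$$

Here $n\eta\to2\bar\alpha/\lambda_1$ and $|X_j|\le C\sqrt n$. Also $\sum_ic_i\ge n/C$, because $\Gamma\succ0$. Put $H=2\bar\alpha\Gamma/\lambda_1$.

We first show that a bounded drift cannot greatly distort the local density of a weight.

**Lemma A.4.** *Let $x_0=0$ and $x_{j+1}=x_j+hb_j+\sqrt{2h}\,\xi_j$, where $|b_j|\le1$ is determined by the past and $\xi_j$ is a fresh standard normal. Let $\varphi_l$ be the density of $\mathcal N(0,2lh)$. If $Lh$ is below an absolute constant, the density $\varrho_L$ of $x_L$ satisfies*

$$
|\varrho_L-\varphi_L|\le C(Lh)^{1/4}(1+\varphi_L).
$$

*Proof.* Telescoping gives

$$
\varrho_L(y)-\varphi_L(y)=\sum_{j<L}\mathbb E\big[\varphi_{L-j}(y-x_j-hb_j)-\varphi_{L-j}(y-x_j)\big].
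$$

For $h\le1$ and $|b|\le1$, we have $|\varphi_l(x-hb)-\varphi_l(x)|\le C\sqrt{h/l}\,\varphi_{2l}(x)$. If $\varrho_j\le2\varphi_{2j}$ for $1\le j<L$, convolution gives $|\varrho_L-\varphi_L|\le4C\sqrt{Lh}\,\varphi_{2L}$. Since $\varphi_L\le\sqrt2\varphi_{2L}$, this closes the induction for small $Lh$. Finally, $\varphi_{2L}\le C(Lh)^{-1/4}\sqrt{\varphi_L}$. ∎

**Lemma A.5 (linear response).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $n$, with probability at least $1-C_\varepsilon(1+\mathbb E|X_0|^2)/n$,*

$$
|X_1-X_0-HY_0|\le\varepsilon(1+|Y_0|),\qquad \Delta\le C\sqrt n\,(1+|Y_0|).
$$

*Proof.* It suffices to take $\varepsilon$ small and obtain $C\varepsilon$ in place of $\varepsilon$. Constants $C$ do not depend on $\varepsilon$, but those in $O(\cdot)$ may. We discard events of probability $o(1/n)$ throughout.

Put $v_i=(u_i,1)$. By Hoeffding's inequality, we may fix signs with $|\sum_ic_iu_i|\le n^{2/3}$. Then

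$$
Q:=\frac1n\sum_ic_iv_iv_i^\top=\operatorname{diag}\Big(\Gamma,\frac1n\sum_ic_i\Big)+o(1).
$$

*Step 1: counts in short intervals.* Let $L=\lceil tn\rceil$ for a small $t=t(\varepsilon)$. By (9),

$$
z_{0,i}=x_i+\langle v_i,s_0\rangle,\qquad s_0=\sum_{j=-L}^{-1}(\sqrt\eta\,Y_j,\theta_j).
$$

Here $x_i$ is the endpoint of a walk as in Lemma A.4, started at $z_{-L,i}$, with $h=\eta a_i$ and drifts in $\{p_i,p_i-1\}$.

Condition on $z_{-L}$ and $\xi_0$, and fix $\hat s_0\in\mathbb R^{r+1}$. Let $\hat c_i=O(1)$ be the density at zero that $x_i+\langle v_i,\hat s_0\rangle$ would have without drift. The driftless density is $C/t$-Lipschitz. By Lemma A.4, we can choose $t$ and then $\delta\ll\varepsilon t$ so that, under any drift rule, the density on $[-C\delta,C\delta]$ is within $\varepsilon(1+\hat c_i)$ of $\hat c_i$.

Fix intervals $I_i\subset[-C\delta,C\delta]$ and weights $|\omega_i|\le C$. Let $\mathbf 1_i$ indicate that $x_i+\langle v_i,\hat s_0\rangle\in I_i$. For each walk separately, consider the value function for maximizing $\mathbb Ee^{\varepsilon\omega_i\mathbf 1_i}$ over drift rules. The fresh noises are independent, so the product of these value functions along the actual walks is a supermartingale. Therefore

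$$
\mathbb Ee^{\varepsilon\sum_i\omega_i\mathbf 1_i}\le\prod_i\big(1+(e^{\varepsilon\omega_i}-1)q_i\big),\qquad \big|q_i-\hat c_i|I_i|\big|\le\varepsilon(1+\hat c_i)|I_i|,
$$

where $q_i$ is the probability of $\mathbf 1_i=1$ under the maximizing rule. Markov's inequality, applied to $\pm\omega$, shows that with probability at least $1-2e^{-\varepsilon\log^2n}$,

$$
\Big|\sum_i\omega_i\big(\mathbf 1_i-\hat c_i|I_i|\big)\Big|\le C\varepsilon\sum_i(1+\hat c_i)|I_i|+\log^2n.\tag{10}
$$

*Step 2: uniformity.* Put $\chi_i=\sqrt{2\eta a_i}\,\xi_{0,i}$. We may assume that all Gaussian entries at times $-L,\dots,0$ are at most $\log n$ in absolute value. Then $|\chi_i|\le\delta$, all increments in (9) are bounded, and $|s_0|\le n^2$.

Take a union bound in (10) over $\hat s_0,\hat s\in n^{-1}\mathbb Z^{r+1}$ with $|\hat s_0|\le2n^2$ and $|\hat s|\le2\delta$, for these families:

- $I_i=[0,\delta]$, weighted by the entries of $v_iv_i^\top$;
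- $I_i$ with endpoints $0$ and $-\langle v_i,\hat s\rangle-\chi_i$, weighted by $1$ or by the entries of $\operatorname{sign}(\langle v_i,\hat s\rangle+\chi_i)v_i$;
- the $C/n$-neighborhoods of these endpoints, weighted by $1$.

There are polynomially many choices. The last family shows that moving the endpoints by $C/n$ changes each sum by $O(\log^2n)$. Gaussian concentration also gives, for every grid point $\hat s_0$,

$$
\Big|\sum_i\hat c_iv_i\chi_i\Big|\le\log^2n,\qquad \sum_i(1+\hat c_i)|\chi_i|\le\frac C{\sqrt n}\sum_i(1+\hat c_i).\tag{11}
$$

From now on, $\hat s_0$ is the grid point nearest to $s_0$.

*Step 3: identifying the density.* Let $\mathcal G$ be the event

$$
\Big\|\sum_iv_iv_i^\top\big(\mathbf 1[0\le z_{0,i}\le\delta]-\delta c_i\big)\Big\|\le\varepsilon\delta n.
$$

In the lift of Lemma A.1, each indicator lies between those of $[1/n,\delta]$ and $[0,\delta+1/n]$. Both intervals have $\pi_0$-probability within $C(\delta^2+1/n)$ of $\delta c_i$. Hoeffding's inequality gives $\pi(\mathcal G^c)\le e^{-n/C_\varepsilon}$. By (5), conditionally on the signs,

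$$
\mu(\mathcal G^c)\le\frac{\operatorname{KL}(\mu\|\pi)+\log2}{\log(1/\pi(\mathcal G^c))}\le\frac{C_\varepsilon(1+\mathbb E|X_0|^2)}n.
$$

On $\mathcal G$, the first family in (10) with weight $1$ gives $\sum_i\hat c_i\le Cn$. The remaining weights then give $\|\sum_i\hat c_iv_iv_i^\top-nQ\|\le C\varepsilon n$.

*Step 4: the update.* Define

$$
\mathcal S(s)=\sum_iv_i\Big(\mathbf 1[z_{0,i}+\chi_i-\eta a_ig_{0,i}+\langle v_i,s\rangle\ge0]-\mathbf 1[z_{0,i}\ge0]\Big).
$$

The term $\eta a_ig_{0,i}$ moves an endpoint by at most $C/n$. Thus (10), (11) and Step 3 give, for all $|s|\le\delta$,

$$
|\mathcal S(s)-nQs|\le C\varepsilon(n|s|+\sqrt n).\tag{12}
$$

They also show that $\mathcal S(s)$ has at most $C(n|s|+\sqrt n)$ nonzero terms.

By Markov's inequality, $\sqrt\eta|Y_0|\le\delta/2$ outside an event of the permitted probability. The actual update has $s=(\sqrt\eta Y_0,\theta_0)$. The last entry of $\mathcal S(s)$ vanishes there, because both masks have $k'$ ones. This entry is nondecreasing in $\theta_0$, so (12) forces $|\theta_0|\le C\varepsilon(1+|Y_0|)/\sqrt n$. Finally, $X_1-X_0$ is $\sqrt\eta$ times the first $r$ entries of $\mathcal S(s)$, and $\Delta$ is its number of nonzero terms. Averaging over the signs proves the lemma. ∎

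**The two regimes.** Assume that $2$ is not an eigenvalue of $H$, as holds in both parts of the theorem. Suppose that, along a subsequence,

$$
\mathbb E|X_0|^2=o(n/\log n).\tag{13}
$$

Put $M=I-H$ and define $e_j$ by

$$
X_{j+1}=MX_j+\sqrt2H\zeta_j+e_j.
$$

Choose $\vartheta\in(0,1)$ such that each eigenvalue of $M$ has modulus at most $\vartheta$ or at least $1/\vartheta$. Superscripts $-$ and $+$ denote the corresponding spectral components. Choose $J=O(\log n)$ with $\vartheta^{J/2}\le1/n$.

By Lemma A.5 and (13), with probability tending to one,

$$
|e_j|\le2\varepsilon(1+|X_j|+|\zeta_j|)\qquad\text{for all }|j|\le J.\tag{14}
$$

With $\iota_j=\sqrt2H\zeta_j+e_j$, we have

$$
|X_j^-|\le\vartheta|X_{j-1}^-|+|\iota_{j-1}|,\qquad |X_j^+|\le\vartheta|X_{j+1}^+|+|\iota_j|.
$$

Set

$$
\Sigma=\sum_{|j|\le J}\vartheta^{|j|/2}\big(|X_j^-|+|X_j^+|\big),\qquad R=\sum_{j\in\mathbb Z}\vartheta^{|j|/2}(1+|\zeta_j|).
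$$

Summing the preceding inequalities, with $|X_j|\le C\sqrt n$ at the two ends, gives

$$
\Sigma\le(\sqrt\vartheta+C\varepsilon)\Sigma+CR+o(1).
$$

For small $\varepsilon$ this yields $\Sigma\le CR$, and then (14) gives $\sum_{|j|\le J}\vartheta^{|j|/2}|e_j|\le C\varepsilon R$. Since $\varepsilon$ is arbitrary, this last sum tends to zero in probability. Solving the recursion forward for $X^-$ and backward for $X^+$ shows that, in probability,

$$
X_0^--\sqrt2\sum_{j\ge1}M^{j-1}H\zeta_{-j}^-\to0,\qquad X_0^++\sqrt2\sum_{j\ge0}M^{-j-1}H\zeta_j^+\to0.\tag{15}
$$

The inverse powers act only on the $+$ subspace.

**Part (a).** Theorem 4.2 gives $\eta\,\mathbb E|g|_{\tilde A}^2=O(\log n)$, so (13) holds. The $+$ subspace is trivial, and (15) gives

$$
X_0\Longrightarrow\mathcal N\big(0,\,H(I-H/2)^{-1}\big).
$$

Moreover,

$$
\frac{2\mathcal L}{n\tau^2}=\frac1n\sum_ia_ig_i^2+\frac{|X_0|^2}{n\eta}.\tag{16}
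$$

Under $\operatorname{Ber}$, the first term concentrates exponentially around its mean, which tends to $\lambda_0$. By (5) and Lemma A.1, $\mathbb E\operatorname{KL}(\nu\|\operatorname{Ber})=O(\log n)$. The entropy inequality used in Step 3 shows that this term also tends to $\lambda_0$ in probability under $\nu$. This proves the limit law. Lemma A.5 gives the claim about $\Delta$.

**Part (b).** Now the $+$ subspace is nontrivial. The second sum in (15) is a fixed nondegenerate Gaussian on that subspace. It depends only on future noise, so it is independent of $X_0$, and the second limit in (15) is impossible. Hence no subsequence satisfies (13), and $\mathbb E|X_0|^2\ge n/(C\log n)$. By (16), this proves the loss bound.

For the flips, let $b$ be the increment in (9) without $\theta_0$. Since $(g_1-g_0)^\top z_0\le0$,

$$
V(z_1)-V(z_0)\le g_0^\top b+(g_1-g_0)^\top b.
$$

Take expectations and use stationarity. As $\mathbb E\,g_0^\top b=-\eta\,\mathbb E|g_0|_{\tilde A}^2$,

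$$
\mathbb E|X_0|^2\le\eta\,\mathbb E|g_0|_{\tilde A}^2\le\mathbb E\big[\Delta\|b\|_\infty\big]\le C\,\mathbb E\Delta+o(1).
$$

The last step holds because $\Delta\le n$ and each entry of $b$ is a bounded drift plus a Gaussian of variance $O(1/n)$. ∎
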